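\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tD}{\tilde{D}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\LARGE\bf A Short Proof of a Corrected Crossing Theorem\\
for $H_\infty$ Minimal Destabilizing Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback attack whose size equals the small gain bound can place a
closed-loop pole on the imaginary axis. The main theorem of Glenn and Reid
says that raising the gain by a factor $1+\epsilon$ moves this pole into the
right half plane along a real analytic curve. Its hypotheses are that the
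loop matrix $M$ is holomorphic near the closed right half plane, has norm at
most one there, and has $\det(I-M)\not\equiv0$. We show by a $2\times2$
example that the analyticity claim is false. Under the same hypotheses we
give a short proof of all the other conclusions, in which one comparison of
arcs on a circle gives both the order and the direction of the crossing.
Our curve is real analytic for $\epsilon\ne0$ and is $C^2$ throughout, while
a $C^3$ curve need not exist. A real analytic curve exists exactly when $M$
has a holomorphic eigenvalue equal to one at the crossing point. The
instability result for well-posed $C^1$ nonlinear loops is unaffected.
\end{abstract}

\section{INTRODUCTION}

The small gain theorem bounds from below the size of any feedback that can
destabilize a stable linear system \cite{Zhou}. In
\cite{Rai,Chetty}, this point of view was used to measure the vulnerability
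of networks to attack. Glenn and Reid \cite{GR} took the question to
nonlinear state space models. They showed that an attack of minimal size can
leave such a model asymptotically stable, and they argued that a slightly
larger gain produces instability. Their main theorem \cite[Thm.~3]{GR}
describes the curve along which a pole crosses the imaginary axis.

The proof in \cite{GR} shows that the critical eigenvalue is semi-simple and
infers that it splits into holomorphic branches. It then shows that a branch
has nonzero derivative by the anti-calculus proposition, that the derivative
is real by the Cauchy--Riemann equations, and that it is negative by a further
inequality. The inference to holomorphic branches is not valid in general;
see \cite[Sec.~4]{GLO} for a semi-simple eigenvalue that splits as
$\pm s^{3/2}$. We will see that the theorem itself fails for this reason.
\emph{It therefore cannot be proved exactly as printed.} We keep its
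hypotheses and change only the regularity of the curve at one point.

This paper makes three contributions.
\begin{itemize}
\item We give a short proof of the corrected theorem (Theorem~\ref{main}).
Semi-simplicity is not used, and the three arguments about the derivative
are replaced by a single lemma, which also handles fractional powers. When a
holomorphic branch exists, as \cite{GR} supposes, the same lines give the
real analytic curve.
\item We determine the regularity of the curve. It can always be taken $C^2$,
and it can be real analytic only if a holomorphic branch exists
(Proposition~\ref{reg}).
\item We give a stable, strictly proper plant and a minimal attack for which
no $C^3$ curve exists (Section~\ref{sec_example}).
\end{itemize}

The closest earlier work outside \cite{GR} concerns polynomials with no zeros
in a product of two half planes. Knese \cite[Lemma~18.3]{Knese} and Bickel,
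Knese, Pascoe and Sola \cite{BKPS} described the Puiseux branches of such
polynomials at a boundary zero. In their description a branch starts with a
linear term of fixed sign, and fractional powers occur only after an even
power. The idea of reading Puiseux exponents from a half plane condition
comes from that work, and for rational $M$ our positive results could be
extracted from it after a Cayley transform. Lemma~\ref{arcs} and
Proposition~\ref{reg}(a) are the first and second order parts of that
description. We prove them directly and use none of the results of
\cite{GR,Knese,BKPS}.

\section{PROBLEM FORMULATION}

We adopt the setting of \cite{GR}. The system exposed to attack is
\begin{equation}\label{nonlin}
\dot x=f(x,w),\qquad r=g(x,w),
\end{equation}
where the attacker reads $r$ and injects $w$. The maps $f$ and $g$ are $C^1$
near the origin and vanish there. The linearization $(A,B,C,D)$ has $A$
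Hurwitz and transfer function
$$G(s)=C(sI-A)^{-1}B+D\not\equiv0.$$
An attack is a system $\Delta(s)=\tC(sI-\tA)^{-1}\tB+\tD$ with $\tA$ Hurwitz.
The amplified attack $\Delta_\epsilon=(1+\epsilon)\Delta$ is realized by
\begin{equation}\label{attack}
\dot{\tilde x}=\tA\tilde x+\tB r,\qquad
w=(1+\epsilon)(\tC\tilde x+\tD r).
\end{equation}
We assume the well-posedness condition
\begin{equation}\label{WP}
\det(I-\tD D)\ne0.
\end{equation}

\begin{defn}[\cite{GR}]
The attack $\Delta$ is \emph{minimal destabilizing} if
$\|\Delta\|_{H_\infty}\|G\|_{H_\infty}=1$ and
$I-\Delta(j\omega_0)G(j\omega_0)$ is singular for some real $\omega_0$.
\end{defn}

The link between the linear and nonlinear loops is classical \cite{CL}.

\begin{thm}[Lyapunov's indirect method]\label{lyap}
An equilibrium of a $C^1$ vector field is unstable if the Jacobian there has
an eigenvalue with positive real part.
\end{thm}

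We thus need to follow the zeros of $\det[I-(1+\epsilon)M(s)]$, where
$M=\Delta G$. More generally, let $\|\cdot\|$ be any induced matrix norm, and
let $M$ be a square matrix function satisfying the following hypothesis.
\begin{itemize}
\item[(H)] $M$ is holomorphic on an open set containing $\{\Re s\ge0\}$,
$\|M(s)\|\le1$ for $\Re s\ge0$, and $I-M(j\omega_0)$ is singular for a given
$\omega_0\in\mathbb R$.
\end{itemize}
This is the hypothesis of \cite[Thm.~3]{GR}. The domain is described there as
an open subset of the closed half plane. We read this as an open
neighborhood, since the proof there works on a full disk about $j\omega_0$.

\begin{defn}\label{curve}
A \emph{crossing curve} is a map $z:(-\epsilon_0,\epsilon_0)\to\mathbb C$,
with $\epsilon_0>0$, such that
\begin{itemize}
\item[(i)] $z(0)=j\omega_0$,
\item[(ii)] $\det[I-(1+\epsilon)M(z(\epsilon))]=0$ for $|\epsilon|<\epsilon_0$,
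\item[(iii)] $\Re z(\epsilon)>0$ for $0<\epsilon<\epsilon_0$.
\end{itemize}
A \emph{holomorphic branch} is a function $\lambda$, holomorphic near
$j\omega_0$, such that $\lambda(j\omega_0)=1$ and $\lambda(s)$ is an
eigenvalue of $M(s)$.
\end{defn}

In these terms, \cite[Thm.~3]{GR} asserts that under (H) either
$\det(I-M)\equiv0$ or there is a real analytic crossing curve.

\section{DESTABILIZATION ANALYSIS}

From perturbation theory we take only the existence of Puiseux series
\cite[Ch.~II, \S1.2]{Kato}. This holds for every holomorphic matrix function
and gives no information about exponents or signs.

\begin{thm}[Puiseux]\label{puiseux}
Let $M$ be holomorphic near $0$, and let $1$ be an eigenvalue of $M(0)$.
There are an integer $q\ge1$ and a function $\mu$, holomorphic near $0$, such
that $\mu(0)=1$ and $\mu(\tau)$ is an eigenvalue of $M(\tau^q)$ for all small
$\tau\in\mathbb C$.
\end{thm}

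The exponent and the sign both come from the next lemma.

\begin{lemma}\label{arcs}
Let $u,v\not\equiv0$ be holomorphic near $0$ with $u(0)=v(0)=0$. Suppose that
$\Re u\ge0$ wherever $\Re v>0$. Then $u(\tau)/v(\tau)$ tends to a positive
real number as $\tau\to0$.
\end{lemma}

\begin{proof}
Let $a\tau^p$ and $b\tau^q$ be the leading terms of $u$ and $v$. Letting
$\tau\to0$ along rays shows that $\Re(be^{jq\theta})>0$ implies
$\Re(ae^{jp\theta})\ge0$. Taking closures on the circle gives
$$\{\theta:\Re(be^{jq\theta})\ge0\}\subseteq\{\theta:\Re(ae^{jp\theta})\ge0\}.$$
The left side consists of $q$ disjoint closed arcs and the right side of $p$.
Both have total length $\pi$, so they are equal. Counting the arcs gives
$p=q$, and comparing their midpoints gives $a/b>0$.
\end{proof}

\begin{thm}\label{main}
Assume \textup{(H)}. Either $\det(I-M(s))=0$ for all $\Re s\ge0$, or there is
a $C^1$ crossing curve $z$ that is real analytic for $\epsilon\ne0$ and has
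$\dot z(0)>0$. In the second case, if $M$ has a holomorphic branch, then $z$
can be taken real analytic on the whole interval.
\end{thm}

\begin{proof}
Translate so that $\omega_0=0$. If there is a holomorphic branch $\lambda$,
put $q=1$ and $\mu=\lambda$. Otherwise take $q$ and $\mu$ from
Theorem~\ref{puiseux}. If $\mu\equiv1$, then $\det(I-M)$ vanishes near $0$,
and the identity theorem gives the first alternative.

Suppose $\mu\not\equiv1$. Whenever $\Re\tau^q\ge0$ we have
\begin{equation}\label{bound}
\Re\mu(\tau)\le|\mu(\tau)|\le\|M(\tau^q)\|\le1.
\end{equation}
Lemma~\ref{arcs}, with $u=1-\mu$ and $v=\tau^q$, gives
$1-\mu(\tau)=a\tau^q(1+O(\tau))$ with $a>0$. Taking a $q$th root, we can write
\begin{equation}\label{h}
\frac1{\mu(\tau)}=1+h(\tau)^q,\qquad h(\tau)=a^{1/q}\tau+O(\tau^2),
\end{equation}
with $h$ holomorphic and invertible near $0$. For small real $\epsilon$, let
$\sigma$ be the $q$th root of $\epsilon$ with argument $0$ if $\epsilon>0$
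and $\pi/q$ if $\epsilon<0$. Define
\begin{equation}\label{z}
z(\epsilon)=\bigl(h^{-1}(\sigma)\bigr)^q=\epsilon\,\phi(\sigma).
\end{equation}
Here $\phi(\sigma)=(h^{-1}(\sigma)/\sigma)^q$ is holomorphic near $0$, and
$\phi(0)=1/a$.

By \eqref{h} at $\tau=h^{-1}(\sigma)$, the number $1/(1+\epsilon)$ is an
eigenvalue of $M(z(\epsilon))$, which is (ii). Properties (i) and (iii) hold
because $\phi(0)>0$. Formula \eqref{z} is real analytic for $\epsilon\ne0$,
where $\dot z=\phi(\sigma)+\sigma\phi'(\sigma)/q$. This tends to $1/a$ as
$\epsilon\to0$, so $z$ is $C^1$ with $\dot z(0)=1/a$. If $q=1$, then
$z(\epsilon)=\epsilon\phi(\epsilon)$ is analytic at $0$ as well.
\end{proof}

The next result is not needed for instability. Together with
Section~\ref{sec_example}, it settles how much of the regularity claimed in
\cite{GR} is true.

\begin{prop}\label{reg}
Assume \textup{(H)} and $\det(I-M)\not\equiv0$ on $\{\Re s\ge0\}$.
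\begin{itemize}
\item[(a)] The crossing curve constructed above is $C^2$.
\item[(b)] A real analytic crossing curve exists if and only if $M$ has a
holomorphic branch.
\end{itemize}
\end{prop}

\begin{proof}
Again let $\omega_0=0$.

(a) Suppose that $1-\mu(\tau)-a\tau^q$ has leading term $c\tau^n$ with
$q<n<2q$. On the rays with arguments $\theta_l=(l+\frac12)\pi/q$, for
$0\le l<2q$, the term $a\tau^q$ is purely imaginary. Hence \eqref{bound}
gives $\Re(ce^{jn\theta_l})\ge0$. These $2q$ numbers $ce^{jn\theta_l}$ form a
geometric progression whose ratio $e^{j\pi n/q}$ is a nonreal $2q$th root of
unity. They sum to zero, so all of them are purely imaginary. Their ratio is
then real, a contradiction.

Thus $1-\mu=a\tau^q+O(\tau^{2q})$, and so $h^q=a\tau^q+O(\tau^{2q})$.
Substituting $\tau=h^{-1}(\sigma)$ gives $\phi(\sigma)=1/a+O(\sigma^q)$.
Therefore $z=\epsilon/a+\epsilon^2\psi(\sigma)$ with $\psi$ holomorphic. It
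follows that $\ddot z=2\psi(0)+O(\sigma)$ for $\epsilon\ne0$, so $z$ is $C^2$.

(b) One direction is in Theorem~\ref{main}. For the other, extend a real
analytic crossing curve $z$ to small complex $\epsilon$. By the identity
theorem, $1/(1+\epsilon)$ remains an eigenvalue of $M(z(\epsilon))$, so it has
modulus at most one when $\Re z(\epsilon)>0$. Lemma~\ref{arcs}, with
$u=1-1/(1+\epsilon)$ and $v=z$, gives $\dot z(0)\ne0$. Then
$\lambda(s)=1/(1+z^{-1}(s))$ is a holomorphic branch.
\end{proof}

We now recover the application \cite[Cor.~1]{GR}.

\begin{cor}\label{destab}
In the setting of Section~II, let $\Delta$ be a minimal destabilizing attack
satisfying \eqref{WP}. For all sufficiently small $\epsilon>0$, the loop of
$G$ and $\Delta_\epsilon$ is well posed and has an eigenvalue with positive
real part. The nonlinear loop \eqref{nonlin}, \eqref{attack} is then well
posed near the origin, and the origin is unstable.
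\end{cor}

\begin{proof}
The matrix $M=\Delta G$ satisfies (H), and
$\det(I-M(\infty))\ne0$ by \eqref{WP}. Theorem~\ref{main} gives
$s=z(\epsilon)$ with $\Re s>0$ and a vector $w\ne0$ with
$w=(1+\epsilon)M(s)w$. Put
$$x=(sI-A)^{-1}Bw,\qquad \tilde x=(sI-\tA)^{-1}\tB G(s)w.$$
Then $e^{st}(x,\tilde x,w)$ solves the linear loop equations. For small
$\epsilon$ the matrix $I-(1+\epsilon)\tD D$ is invertible, so these equations
determine $w$ as a linear function of $(x,\tilde x)$. Hence
$(x,\tilde x)\ne0$, and $s$ is a closed-loop eigenvalue.

By the same invertibility and the implicit function theorem, the equation
$w=(1+\epsilon)(\tC\tilde x+\tD g(x,w))$ determines $w$ as a $C^1$ function of
$(x,\tilde x)$ near the origin. The resulting vector field has the linear
loop as its linearization, and Theorem~\ref{lyap} applies.
\end{proof}

The global well-posedness conditions used in \cite{GR}, namely $\tD=0$ or
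$\sup\|\tD\,\partial g/\partial w\|_2<1$, are also preserved when $\tD$ is
multiplied by $1+\epsilon$ with $\epsilon$ small.

\begin{rmk}
Corollary~\ref{destab} needs only an unstable zero for each $\epsilon$, and
this can be found without Puiseux series. Let $\omega_0=0$ and
$F_\tau(s)=\det(I-e^{-\tau}M(s))$. Fix a small closed disk about $0$ in which
$F_0$ has no other zero. For small complex $\tau$, the function $F_\tau$ has
at least one zero in the disk, and the sum of these zeros is the boundary
integral
$$S(\tau)=\frac1{2\pi j}\oint s\,\frac{F_\tau'(s)}{F_\tau(s)}\,ds.$$
So $S$ is holomorphic and $S(0)=0$. If $\Re\tau>0$, then $\|e^{-\tau}M\|<1$ on
the closed right half plane, so $\Re S(\tau)<0$. Lemma~\ref{arcs} gives
$S'(0)<0$. At $\tau=-\log(1+\epsilon)$, with $\epsilon>0$ small, the sum
therefore has positive real part, and so does one of the zeros.
\end{rmk}

\section{RANK ONE FEEDBACK ATTACKS}

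The minimal attacks constructed in \cite[Sec.~IV]{GR} are scalar or are the
product of a column and a row. Thus $M=\Delta G$ has rank at most one at every
$s$, and the analyticity claim is correct for them.

\begin{cor}
Assume \textup{(H)} and $\det(I-M)\not\equiv0$ on $\{\Re s\ge0\}$. If $1$ is
an algebraically simple eigenvalue of $M(j\omega_0)$, there is a real analytic
crossing curve. This applies when $M(s)$ has rank at most one for all $s$, and
then
$$\dot z(0)=-1/\operatorname{tr}M'(j\omega_0)>0.$$
\end{cor}

\begin{proof}
The implicit function theorem, applied to the characteristic polynomial,
continues a simple eigenvalue to a holomorphic branch $\lambda$. The proof of
Theorem~\ref{main} then has $q=1$ and $a=-\lambda'(j\omega_0)$. A matrix of
rank at most one has at most one nonzero eigenvalue, counted with
multiplicity, and it equals the trace. In that case
$\lambda=\operatorname{tr}M$.
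\end{proof}

\section{ILLUSTRATIVE EXAMPLE}\label{sec_example}

We now show that \cite[Thm.~3]{GR} fails as printed, even for a minimal attack
on a real rational plant. Let $\Delta=I$ and
\begin{equation}
G(s)=\frac1{1+s}
\begin{bmatrix}1&\eta^2/2\\ \eta^3/2&1\end{bmatrix},
\qquad \eta=\frac{s}{1+s}.
\end{equation}
This plant is stable and strictly proper. For $\Re s\ge0$ we have
$|1+s|^2\ge1+|s|^2$, that is, $|1+s|^{-2}\le1-|\eta|^2$. In particular
$|\eta|\le1$, and
$$\|G(s)\|_2\le\sqrt{1-|\eta|^2}\,\Bigl(1+\frac{|\eta|^2}2\Bigr)
\le1-\frac{|\eta|^4}4\le1.$$
Since $G(0)=I$, the attack is minimal destabilizing and $M=G$ satisfies (H)
with $\omega_0=0$. The eigenvalue $1$ of $M(0)$ is semi-simple. Also
$\det(I-M)\not\equiv0$, because $M(\infty)=0$.

Expanding the determinant gives
$$(1+s)^2\det[I-(1+\epsilon)M(s)]
=(s-\epsilon)^2-\tfrac14(1+\epsilon)^2\eta^5.$$
Any continuous crossing curve therefore satisfies
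$|z-\epsilon|=(\frac12+o(1))|z|^{5/2}$ as $\epsilon\to0$. This forces
$z/\epsilon\to1$, and so
\begin{equation}\label{fivehalves}
|z(\epsilon)-\epsilon|=\bigl(\tfrac12+o(1)\bigr)|\epsilon|^{5/2}.
\end{equation}
If $z$ were $C^3$, then \eqref{fivehalves} would make the second order Taylor
polynomial of $z(\epsilon)-\epsilon$ vanish. Taylor's theorem would give
$z(\epsilon)-\epsilon=O(|\epsilon|^3)$, contradicting \eqref{fivehalves}.
Hence there is no $C^3$ crossing curve, and in particular no real analytic
one.

The cause is visible in the eigenvalues $(1\pm\frac12\eta^{5/2})/(1+s)$ of
$M(s)$, which are not holomorphic at $0$. The pole still enters the right half
plane with $\dot z(0)=1$, in agreement with Theorem~\ref{main}.

\section{CONCLUSION}

Under the hypotheses of Glenn and Reid, and outside the degenerate case
$\det(I-M)\equiv0$, a critical pole crosses the imaginary axis at a right
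angle and with positive speed as the gain increases. The proof consists of a
Puiseux series, a comparison of arcs and a local inversion. The path can
always be taken $C^2$, but not always $C^3$, and it can be taken real analytic
exactly when a holomorphic branch exists. The correction leaves intact their
conclusion that a slightly amplified minimal attack destabilizes a well-posed
$C^1$ nonlinear loop.

\end{document}
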